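# A SHORT PROOF OF STRONG CONVERGENCE OF AN INERTIAL-TYPE ALGORITHM FOR MINIMIZATION AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ezeora, Abass and Izuchukwu studied an inertial Halpern-type algorithm for finding a minimizer of a proper, convex, lower semicontinuous function on a real Hilbert space that is also a fixed point of a Lipschitzian quasi-pseudocontractive mapping demiclosed at 0. We give a short, self-contained proof of their strong convergence theorem under the same assumptions, which include the existence of a common solution and the summability of the inertial terms. The proof treats the residual of each step as a penalty and compares the error with an explicitly solvable scalar recursion. It needs no preliminary bound on the iterates, no distinction of cases, no auxiliary lemma on real sequences and no variational characterization of the metric projection.

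*2010 Mathematics Subject Classification:* 47H09, 47J25, 90C25.

*Keywords and phrases:* Minimization problem; quasi-pseudocontractive mapping; inertial algorithm; Halpern iteration; penalty argument.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $F(T)$ is the fixed point set of a mapping $T:H\to H$. We call $T$

(i) *$L$-Lipschitzian* if $\|Tx-Ty\|\le L\|x-y\|$ for all $x,y\in H$, and *nonexpansive* if this holds with $L=1$;

(ii) *quasi-nonexpansive* if $F(T)\ne\emptyset$ and $\|Tx-p\|\le\|x-p\|$ for all $x\in H$ and $p\in F(T)$.

DEFINITION 1.1. $T$ is *quasi-pseudocontractive* if $F(T)\neq\emptyset$ and $\|Tx-p\|^2\le\|x-p\|^2+\|x-Tx\|^2$ for all $x\in H$ and $p\in F(T)$. After expanding the square, this condition reads
$$\langle x-Tx,\,x-p\rangle\ge0\qquad(x\in H,\ p\in F(T)).\tag{1}$$

The second problem considered here is the minimization of a proper, convex, lower semicontinuous function $f:H\to(-\infty,\infty]$. The proximal point algorithm of Martinet [13] and Rockafellar [15] iterates the operators
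$$\operatorname{Prox}_{\mu f}(y)=\operatorname*{argmin}_{z\in H}\Big\{f(z)+\frac1{2\mu}\|z-y\|^2\Big\},\qquad\mu>0.$$
Its convergence may be only weak [7]. Kamimura and Takahashi [10] and Xu [18] obtained strong convergence by averaging each step with a fixed anchor $u$, in the manner of Halpern [8]. Inertial terms $\theta_n(x_n-x_{n-1})$ go back to Polyak [14].

Ezeora, Abass and Izuchukwu [6, Theorem 3.2] combined an inertial proximal step, an Ishikawa step for $T$ and an anchoring step. Their theorem, restated as Theorem 3.2 below, gives strong convergence to the common solution nearest to $u$. Their proof first bounds the iterates. It then follows the two-case method of Maingé [12], and it draws on Xu's lemma on real sequences [18], a lemma of Chang, Wang and Qin [5], a comparison of resolvents and the demiclosedness principle for nonexpansive mappings.

Shorter arguments are known when there is no inertia. The closest to ours is the proof by Khatibzadeh and Mohebbi of the following result, quoted here for Hilbert spaces. See also Aoyama, Kimura and Kohsaka [2] and Aoyama [1].

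THEOREM 1.2 ([11, Theorem 2.3]). *Let $S_n:H\to H$ be quasi-nonexpansive, with $F:=\bigcap_nF(S_n)\neq\emptyset$. Assume that*

*(a) $z_n-S_nz_n\to0$ whenever $\{z_n\}$ is bounded and $\|z_n-q\|-\|S_nz_n-q\|\to0$ for some $q\in F$;*

*(b) $z\in F$ whenever $z_j\to z$ weakly and $z_j-S_{n_j}z_j\to0$ for some subsequence $\{S_{n_j}\}$.*

*If $\beta_n\in(0,1)$, $\beta_n\to0$ and $\sum\beta_n=\infty$, then $x_{n+1}=\beta_nu+(1-\beta_n)S_nx_n$ converges strongly to $P_Fu$.*

That proof also begins by bounding the iterates, and it leaves the analysis of a possibly non-monotone error to a lemma of Saejung and Yotkaew [16]. A recent treatment in $\mathbb R^n$ likewise uses a separate lemma on oscillating sequences [3, Lemma 3.1]. To reach the theorem of [6] from Theorem 1.2, one must in addition verify (a) and (b) for the composite step and extend the result to summable perturbations.

We use none of these results. Let $p$ be the nearest common solution and $y_n$ the extrapolated point. We show directly that, for each $\varepsilon>0$,
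$$\|x_{n+1}-p\|^2\le(1-\beta_n)\|y_n-p\|^2+\beta_n\varepsilon^2\quad\text{for all large }n.$$
Indeed, infinitely many failures of this inequality would produce a bounded sequence of approximate solutions, and hence a solution closer to $u$ than $p$ is. Convergence then follows by induction. The sources of the individual ingredients are given in Remark 3.3.

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence, and put $\Theta:=F(T)\cap\operatorname{argmin}f$. We take three textbook facts for granted (see [4]):

- Every bounded sequence in $H$ has a weakly convergent subsequence.
- Convex lower semicontinuous functions, such as $f$ and $\|\cdot-u\|^2$, are weakly sequentially lower semicontinuous.
- The minimizer defining $\operatorname{Prox}_{\mu f}(y)$ exists and is unique.

We also use the identity
$$\|(1-\beta)x+\beta y\|^2=(1-\beta)\|x\|^2+\beta\|y\|^2-\beta(1-\beta)\|x-y\|^2.\tag{2}$$

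DEFINITION 2.1. $T$ is *demiclosed at $0$* if $z_k\rightharpoonup q$ and $\|z_k-Tz_k\|\to0$ together imply $Tq=q$.

This is the standard notion, and the one used in the proof in [6]. The limit sign is missing from the printed definition there.

LEMMA 2.2. *Let $f$ be proper, convex and lower semicontinuous, let $f(p)<\infty$, and let $z=\operatorname{Prox}_{\mu f}(y)$. Then*
$$\|z-p\|^2\le\|y-p\|^2-2\mu\,(f(z)-f(p)).$$

*Proof.* Compare the minimizer $z$ with $z+s(p-z)$, $0<s<1$. Using the convexity of $f$, dividing by $s$ and letting $s\downarrow0$, we get $\mu(f(z)-f(p))\le\langle y-z,z-p\rangle$. Finally, $2\langle y-z,z-p\rangle\le\|y-p\|^2-\|z-p\|^2$. $\square$

LEMMA 2.3. *Let $f$ be proper, convex and lower semicontinuous, let $T$ be demiclosed at $0$, and let $\Theta\ne\emptyset$. Define*
$$R(z):=\big(f(z)-\min f\big)+\|z-Tz\|^2.$$
*If $z_k\rightharpoonup q$ and $R(z_k)\to0$, then $q\in\Theta$. Moreover, every $u\in H$ has a nearest point in $\Theta$.*

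*Proof.* The two terms of $R(z_k)$ are nonnegative, so both tend to $0$. Thus $f(q)\le\min f$ by weak lower semicontinuity, and $Tq=q$ by demiclosedness. Since $R=0$ on $\Theta$, a sequence in $\Theta$ minimizing the distance to $u$ has a weak cluster point in $\Theta$. By weak lower semicontinuity of the norm, this is a nearest point. $\square$

## 3. Main results

For $\eta>0$ put $\kappa(\eta):=1-2\eta-L^2\eta^2$. This function is decreasing, and it is positive exactly when $\eta<1/(1+\sqrt{1+L^2})$.

LEMMA 3.1. *Let $T$ be $L$-Lipschitzian and quasi-pseudocontractive, let $p\in F(T)$, and let $0<t\le\eta<1/(1+\sqrt{1+L^2})$. For $z\in H$ put $v=(1-\eta)z+\eta Tz$ and $w=(1-t)z+tTv$. Then*
$$\|w-p\|^2\le\|z-p\|^2-t\eta\,\kappa(\eta)\|z-Tz\|^2\qquad\text{and}\qquad\|w-z\|\le\|z-Tz\|.$$

*Proof.* Put $g=z-Tz$ and $h=z-Tv$. Then
$$v=z-\eta g,\qquad v-Tv=h-\eta g,\qquad w=z-th,\qquad\|h-g\|\le L\eta\|g\|.$$
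Since $t\le\frac12$ and $L\eta\le1$, we have $\|w-z\|\le t(1+L\eta)\|g\|\le\|g\|$. By (1), applied at $v$ and at $z$,
$$\begin{aligned}
2\langle h,z-p\rangle&=2\langle v-Tv,v-p\rangle+2\eta\langle g,z-p\rangle+2\eta\langle h-\eta g,g\rangle\\
&\ge\eta\big(\|h\|^2+\|g\|^2-\|h-g\|^2\big)-2\eta^2\|g\|^2\\
&\ge\eta\|h\|^2+\eta\,\kappa(\eta)\|g\|^2.
\end{aligned}$$
Substitute this into $\|w-p\|^2=\|z-p\|^2-2t\langle h,z-p\rangle+t^2\|h\|^2$ and use $t\le\eta$. $\square$

THEOREM 3.2 (stated in [6]). *Let $f:H\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. Let $T:H\to H$ be quasi-pseudocontractive, $L$-Lipschitzian with $L\ge1$, and demiclosed at $0$, and assume that $\Theta\neq\emptyset$. Given $x_0,x_1,u\in H$, define for $n\ge1$*
$$\begin{cases}
u_n=\operatorname{Prox}_{\lambda_nf}\big(x_n+\theta_n(x_n-x_{n-1})\big),\\
w_n=\alpha_nu_n+(1-\alpha_n)\big((1-\xi_n)I+\xi_nT((1-\eta_n)I+\eta_nT)\big)u_n,\\
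x_{n+1}=(1-\beta_n)w_n+\beta_nu,
\end{cases}\tag{3}$$
*where $\lambda_n>\lambda>0$, $0\le\theta_n\le\theta<1$, $\alpha_n,\beta_n\in(0,1)$, and*

*(i) $\beta_n\to0$ and $\sum\beta_n=\infty$;*

*(ii) $0<a<\xi_n<\eta_n<b<1/(1+\sqrt{1+L^2})$ for all $n$;*

*(iii) $0<\liminf\alpha_n\le\limsup\alpha_n<1$;*

*(iv) $\sum\theta_n\|x_n-x_{n-1}\|<\infty$.*

*Then $\{x_n\}$ converges strongly to $P_\Theta u$, the unique point of $\Theta$ nearest to $u$.*

*Proof.* Let $p$ be any point of $\Theta$ nearest to $u$ (Lemma 2.3), and put
$$D=\|u-p\|,\qquad y_n=x_n+\theta_n(x_n-x_{n-1}),\qquad e_n=\|y_n-x_n\|.$$

**Step 1: one inequality.** The point $w_n$ is the point $w$ of Lemma 3.1 for $z=u_n$, $\eta=\eta_n$ and $t=(1-\alpha_n)\xi_n$. Hence Lemmas 2.2 and 3.1 give
$$\|w_n-p\|^2\le\|y_n-p\|^2-cR(u_n),\qquad\|w_n-u_n\|^2\le R(u_n),\tag{4}$$
where $c=\min\{2\lambda,\ (1-\sup_n\alpha_n)a^2\kappa(b)\}$ is positive by (ii) and (iii). By (2) and (4),
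$$\|x_{n+1}-p\|^2\le(1-\beta_n)\|y_n-p\|^2+\beta_n(D^2-Q_n),\tag{5}$$
where
$$Q_n:=(1-\beta_n)\Big(\|w_n-u\|^2+\frac{c}{\beta_n}R(u_n)\Big).$$

**Step 2: the penalty.** Fix $\varepsilon>0$. We claim that $Q_n\ge D^2-\varepsilon^2$ for all large $n$.

Suppose instead that $Q_n<D^2-\varepsilon^2$ along a subsequence. Since $\beta_n\to0$, along this subsequence $w_n$ is bounded and $R(u_n)\to0$. Pass to a further subsequence with $w_n\rightharpoonup q$. Then $u_n\rightharpoonup q$ by (4), so $q\in\Theta$ by Lemma 2.3. Along the same subsequence we obtain the contradiction
$$D^2\le\|q-u\|^2\le\liminf\|w_n-u\|^2\le D^2-\varepsilon^2.$$

**Step 3: comparison.** The function $\varphi_n(s)=\sqrt{(1-\beta_n)s^2+\beta_n\varepsilon^2}$ satisfies $0\le\varphi_n'\le1$ on $[0,\infty)$. By (5), Step 2 and (iv), there is an $N$ such that $\sum_{k\ge N}e_k\le\varepsilon$ and
$$\|x_{n+1}-p\|\le\varphi_n\big(\|x_n-p\|+e_n\big)\qquad(n\ge N).$$
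Define $s_N=\|x_N-p\|$ and $s_{n+1}=\varphi_n(s_n)$. Since $\varphi_n$ is nondecreasing and $1$-Lipschitzian, induction gives
$$\|x_n-p\|\le s_n+\sum_{k=N}^{n-1}e_k\le s_n+\varepsilon\qquad(n\ge N).$$
Now $s_{n+1}^2-\varepsilon^2=(1-\beta_n)(s_n^2-\varepsilon^2)$ and $\sum\beta_n=\infty$, so $s_n\to\varepsilon$. Therefore $\limsup\|x_n-p\|\le2\varepsilon$.

As $\varepsilon$ was arbitrary, $x_n\to p$. A sequence has only one limit, so the nearest point is unique and $p=P_\Theta u$. $\square$

REMARK 3.3. (i) Several ingredients are borrowed.

- Lemma 2.2 is standard. Lemma 3.1 is Ishikawa's estimate [9], known for quasi-pseudocontractive mappings from [5, 20], and derived here from (1).
- Using (2) together with the distance to the anchor follows [11].
- Placing the residual, divided by $\beta_n$, inside the coefficient of $\beta_n$ is a known device. We recall it from work on split problems such as [17, 19], where, to our recollection, it is applied after boundedness has been proved.
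- Step 2 is the classical convergence argument of the penalty method, here for minimizing $\|z-u\|^2$ subject to $R(z)=0$.

The simplification comes from combining these ideas. An upper bound on $Q_n$ supplies both the boundedness and the vanishing residual, exactly at the indices where they are needed. Step 3 then absorbs the inertia without any bound on $\{x_n\}$.

(ii) The proof does not use $L\ge1$, the bound $\theta_n\le\theta<1$, or $\liminf\alpha_n>0$. The convexity of $\Theta$ is not needed either.

(iii) In Case 2 of the proof in [6], a bound for $\|x_{\tau(n)}-p\|^2$ is deduced from a bound for $\beta_{\tau(n)}\|x_{\tau(n)}-p\|^2$ without dividing the other side by $\beta_{\tau(n)}$. That division would call for $e_n=o(\beta_n)$, which (iv) does not provide. The issue does not arise above.

The same argument yields [6, Corollary 3.4], since nonexpansive mappings are demiclosed at $0$ by Browder's principle (see [4]).

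COROLLARY 3.4. *Let $f$, $\lambda_n$, $\theta_n$, $\alpha_n$ and $\beta_n$ be as in Theorem 3.2. Let $T:H\to H$ be quasi-nonexpansive and demiclosed at $0$, with $\Theta\ne\emptyset$. Replace the second line of (3) by $w_n=\alpha_nu_n+(1-\alpha_n)Tu_n$. If (i), (iii) and (iv) hold, then $x_n\to P_\Theta u$.*

*Proof.* By (2), $\|w_n-p\|^2\le\|u_n-p\|^2-\alpha_n(1-\alpha_n)\|u_n-Tu_n\|^2$. Together with Lemma 2.2, this gives (4) with $c=\min\{2\lambda,\inf_n\alpha_n(1-\alpha_n)\}>0$. The rest of the proof of Theorem 3.2 applies unchanged. $\square$

## 4. Application

### Convexly constrained linear inverse problem

Let $C\subset H$ be closed and convex, let $A\ne0$ be a bounded linear operator from $H$ into a real Hilbert space $H_2$, and let $d\in H_2$. Put $S=\{x\in C:Ax=d\}$.

COROLLARY 4.1. *Assume that $S\neq\emptyset$ and $0<\inf\gamma_n\le\sup\gamma_n<2/\|A\|^2$. Given $x_0,x_1,u\in H$, define*
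$$\begin{cases}
u_n=P_C\big(x_n+\theta_n(x_n-x_{n-1})\big),\\
x_{n+1}=(1-\beta_n)\big(u_n-\gamma_nA^*(Au_n-d)\big)+\beta_nu,
\end{cases}$$
*where $\theta_n$ and $\beta_n$ are as in Theorem 3.2 and satisfy (i) and (iv). Then $x_n\to P_Su$.*

*Proof.* Let $f$ be the indicator function of $C$, so that $\operatorname{Prox}_{\mu f}=P_C$, and put $Tx=x-2\|A\|^{-2}A^*(Ax-d)$. Since $0\le A^*A\le\|A\|^2I$, the affine mapping $T$ is nonexpansive. It is weakly continuous, and hence demiclosed at $0$. If $\bar x\in S$, then $Tx=x$ is equivalent to $A^*A(x-\bar x)=0$, that is, to $Ax=d$. Thus $\Theta=S$, and Corollary 3.4 applies with $\alpha_n=1-\gamma_n\|A\|^2/2$. $\square$

## 5. Numerical example

The following instance of (3) can be computed exactly. On $\mathbb R^3$ let $T(r_1,r_2,r_3)=(r_1,-2r_2,r_3)$ and $f(r_1,r_2,r_3)=r_3^2/2$. Then $T$ is $2$-Lipschitzian and satisfies (1), but it is not quasi-nonexpansive. The solution set is $\Theta=\mathbb R\times\{0\}\times\{0\}$.

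Take $\lambda_n=1$, $\alpha_n=\frac12$, $\xi_n=\frac15$ and $\eta_n=\frac14$. Then $w_n=My_n$ with $M=\operatorname{diag}(1,\frac{17}{20},\frac12)$. For $\theta_n=0$, $\beta_n=\frac1{n+1}$ and $x_1=u=(1,1,1)$, the algorithm becomes $(n+1)x_{n+1}=nMx_n+u$. Therefore
$$x_n=\Big(1,\ \frac{20\,\big(1-(17/20)^n\big)}{3n},\ \frac{2\,(1-2^{-n})}{n}\Big)\longrightarrow(1,0,0)=P_\Theta u.$$
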